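# Clustering stability measures accuracy in high-dimensional Gaussian mixtures, with applications to family data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tuning parameters in cluster analysis are often chosen to make the clustering stable, although a stable clustering need not be correct. We consider Gaussian mixtures with dependence within families, and any algorithm that assigns a new subject through its inner products with the training subjects. When the effective dimension of the noise is large relative to the training size and the signal, the clustering stability of Fang and Wang is asymptotically the square of a supervised accuracy. With enough splittings and validation data, their cross-validation is then globally optimal for this accuracy. If some candidate is consistent, a screened version finds the true number of clusters and attains the smallest pairwise error, up to a factor tending to one and a sampling term. For two symmetric spherical clusters in high dimension, stability-tuned spectral clustering with an inverse-kinship penalty beats random guessing above an explicit threshold. When labels are transmitted along trees, no method does so below it.

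Keywords: Asymptotic optimality; Cross-validation; High dimension; Kinship; Stability.

## 1 Introduction

Without labels there is no prediction error to minimize, and a common substitute is the agreement between clusterings fitted to independent samples. Examples include Lange *et al.* (2004), Tibshirani and Walther (2005), Wang (2010), and Wycik *et al.* (2026).

Fang and Wang (2011) applied this idea to family data. They penalized the separation of relatives, and selected the penalty $\lambda$ and the number of clusters $K$ by maximizing a clustering correlation. Under assumptions on that correlation, they showed that its estimate has a local maximum near the most stable $\lambda$. They left open whether the selection is globally consistent in the manner of Craven and Wahba (1979) and Li (1986), and what consistency should mean without labels.

Results in fixed dimension are discouraging. Exact K-means is asymptotically stable whenever its population objective has a unique minimizer, right or wrong (Ben-David, von Luxburg, and Pál, 2006). Its rescaled instability reflects the density along the cluster boundaries (Shamir and Tishby, 2010). Positive results concern particular algorithms and well-separated clusters (Bubeck, Meilă, and von Luxburg, 2012); see von Luxburg (2010) for a review.

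We answer both questions for high-dimensional Gaussian mixtures. Two independent training sets then span nearly orthogonal subspaces, so two fitted clusterings see nearly independent parts of the noise in a new subject. Apart from chance, they can agree only through the subject's true cluster. Recovering accuracy from conditionally independent measurements goes back to Spearman (1904) and Hui and Walter (1980), who assumed the independence. Jiang *et al.* (2022) related disagreement to error in supervised learning by assuming calibration. Here approximate independence is proved, from geometry of the kind described by Hall, Marron, and Neeman (2005). To our knowledge, this gives the first oracle inequality with leading constant one for stability-based tuning of general clustering algorithms.

Section 2 describes the model and the algorithms. Section 3 relates stability to accuracy, and Section 4 gives the oracle inequalities. Section 5 shows, in a two-cluster model, that the tuned penalty can succeed where every method that ignores families or averages over them fails. Limitations are discussed in Section 6, and proofs are in the Appendix.

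## 2 Penalized cluster analysis in high dimensions

We observe $n$ independent and identically distributed families. Family $i$ has $n_i\le s$ members and kinship matrix $F_i$. Its $j$th member has phenotypes $y_{ij}\in\mathbb R^p$ and an unobserved label $z_{ij}\in\{1,\dots,K_0\}$. A random subject from the population has label $k$ with probability $\pi_k>0$. We put the origin at the population mean.

Fang and Wang (2011) minimize the within-cluster sum of the dissimilarities
$$D_\lambda(a,a')=\|y_a-y_{a'}\|^2+\lambda(1-F_{aa'}),\tag{1}$$
where $a,a'$ index subjects and $F$ is block diagonal with blocks $F_i$. More generally, an algorithm $\Psi$ maps a training set of $m$ families to a clustering $\psi:\mathbb R^p\to\{1,\dots,K\}$, with $K\le K_{\max}$. It may use the pedigrees and independent randomization.

**Assumption 1** Given its pedigree and labels, the phenotypes of a family are jointly Gaussian, and a member with label $k$ has distribution $N(\mu_k,\Sigma_k)$. For a positive definite $\Sigma$, the covariance of the stacked phenotypes lies between $b^{-1}I\otimes\Sigma$ and $bI\otimes\Sigma$.

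**Assumption 2** Given the training set, $\psi(y)$ depends on $y$ only through its inner products $y^Ty_a$ with the training subjects.

The numbers $s,b,K_0,K_{\max}$ are fixed, while $m$, $p$, and the distribution may vary with $n$. Two quantities govern the results:
$$r=\frac{\operatorname{tr}\Sigma^2}{\|\Sigma\|^2},\qquad \nu=\frac{m\max_k\mu_k^T\Sigma\mu_k}{\operatorname{tr}\Sigma^2},$$
where $\|\Sigma\|$ is the operator norm. We call $r$ the effective dimension.

Remark 1: Assumption 1 allows unequal cluster covariances and correlated noise among relatives. Assumption 2 does not restrict how the training set is clustered. One may minimize (1) exactly or apply any heuristic. New subjects may then be assigned by nearest centroid (with or without bias correction), nearest medoid, or nearest neighbors. These rules compare squared distances, so $\|y\|^2$ cancels, and they do not need to know the origin.

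Remark 2: Let $\Sigma=I$ and $\Delta=\max_k\|\mu_k\|$, so that $r=p$ and $\nu=m\Delta^2/p$. When $p/m\to\infty$, clustering becomes possible at $\Delta^2\asymp(p/m)^{1/2}$, where $\nu\to0$. For independent subjects in two symmetric clusters with $p\gtrsim m\log m$, $\nu$ is still bounded at the threshold for exact recovery (Ndaoud, 2022).

## 3 Clustering stability and accuracy

Let $x,y$ be independent random subjects with labels $z_x,z_y$. For functions of this pair, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the $L^2$ inner product and norm. For a fixed clustering $\psi$, put
$$I_\psi=I\{\psi(x)=\psi(y)\},\qquad J_\psi=\frac{I_\psi-EI_\psi}{\max(\operatorname{Var}I_\psi,\kappa)^{1/2}}.$$
Here $\kappa\in(0,1/4)$ is a small fixed floor, which affects only clusterings that put nearly everyone in one cluster. Apart from this floor, the first two quantities below are those of Fang and Wang (2011).

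**Definition 1** *(Stability and Accuracy) Let $\psi_1,\psi_2$ be fitted by $\Psi$ to independent training sets of $m$ families. Define*
$$Corr(\psi_1,\psi_2)=\langle J_{\psi_1},J_{\psi_2}\rangle,\qquad Stab(\Psi)=E\,Corr(\psi_1,\psi_2),$$
$$Acc(\Psi)=\sup_{\|h\|\le1}E\langle J_{\psi_1},h(z_x,z_y)\rangle,\qquad Risk(\Psi)=1-Acc(\Psi)^2 .$$

Thus $Acc$ is the multiple correlation between the decision to group two subjects and their true labels. It equals one only if the algorithm always returns the true partition, or always returns the same coarsening of it.

For example, let $K=K_0=2$, and suppose that both partitions divide the population equally. Then $Acc=E\{1-2e(\psi_1)\}^2$, where $e(\psi)$ is the misclassification rate under the best matching of labels.

**Theorem 1** *Suppose that Assumptions 1 and 2 hold. There is a constant $C$, depending only on $s,b,K_0$, with the following property. If $\varepsilon=C(m/r)^{1/2}\le1/2$ and*
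$$\rho=\frac{C\nu+\varepsilon}{1+C\nu},\tag{2}$$
*then*
$$Acc(\Psi)^2\le Stab(\Psi)\le Acc(\Psi)^2+\rho\,Risk(\Psi)+Ce^{-m}.$$

When $m/r\to0$ and $\nu\to0$, we have $\rho\to0$. Then $1-Stab$ equals $Risk$ up to a vanishing relative error and an exponentially small term, uniformly over algorithms, $K$, and $\lambda$. No convergence or regularity of the algorithm is required.

Remark 3: The order of the condition on $r$ cannot be improved. There are examples with $K_0=1$, $\nu=0$, and $r\asymp m$ in which splitting on the first principal component has $Acc=0$ but $Stab$ bounded away from zero. One is given at the end of the Appendix.

## 4 Selection of tuning parameters

### 4.1 Cross-validation procedures

Let $\Lambda$ be a finite set of pairs $(K,\lambda)$ with $K\ge2$, each indexing an algorithm that satisfies Assumption 2. Put $\ell=\log(2|\Lambda|)$. Steps 1–3 are the averaging procedure of Fang and Wang (2011).

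*Step 1.* Divide the families at random into two training sets of size $m$ and a validation set of size $n-2m$.

*Step 2.* Fit each candidate to both training sets. Compute the sample correlation $\hat s^c(K,\lambda)$ of the two indicators $I_\psi$ over all pairs of validation subjects, with the variances floored at $\kappa$.

*Step 3.* Average over independent splittings $c=1,\dots,B$ to obtain $\hat s(K,\lambda)$. Let $(\hat K,\hat\lambda)$ be a global maximizer.

Stability cannot detect that two true clusters are always merged. We therefore also consider a variant that prefers the largest stable $K$, following Tibshirani and Walther (2005). It uses a tolerance $\tau>0$.

*Step 3′.* Call a candidate admissible if, in every splitting, $\hat s^c\ge1-\tau$ and both fits put at least a fraction $\kappa$ of the validation subjects in each of their $K$ clusters. Let $\tilde K$ be the largest $K$ with an admissible candidate. Let $\tilde\lambda$ maximize $\hat s(\tilde K,\lambda)$ among admissible candidates.

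### 4.2 Global selection consistency

**Theorem 2** *Under the conditions of Theorem 1, let $n\ge3m$ and $\delta_n=\{\ell/\min(B,n/m)\}^{1/2}+e^{-m}$. Then*
$$Risk(\hat K,\hat\lambda)\le\frac1{1-\rho}\Big\{\min_\Lambda Risk(K,\lambda)+O_p(\delta_n)\Big\}.$$
*In particular, if $m/r\to0$, $\nu\to0$, and $\delta_n=o(\min_\Lambda Risk)$, then*
$$\frac{Risk(\hat K,\hat\lambda)}{\min_\Lambda Risk(K,\lambda)}\to1\quad\text{in probability}.$$

This is the type of optimality known for generalized cross-validation. It concerns the global maximizer, and its benchmark is an oracle that knows the labels.

The next result uses a loss that also penalizes merging. It allows $m=n/3$, a single splitting, and errors as small as the validation set can resolve. Put
$$I_z=I\{z_x=z_y\},\qquad\sigma_z^2=\operatorname{Var}I_z,\qquad d(\psi)=P(I_\psi\ne I_z).$$
Thus $d(\psi)$ is the Rand distance to the true partition. For $K=K_0$ and equal weights, $d(\psi)\sim4e(\psi)/K_0$ as $e(\psi)\to0$. Let $L(K,\lambda)$ be the average of $d$ over the $2B$ fitted clusterings.

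**Theorem 3** *Suppose that Assumptions 1 and 2 hold, with $B$ and the $\pi_k$ fixed and $\kappa<\min(\sigma_z^2,\min_k\pi_k)$. Let $m\to\infty$, $m/r\to0$, $\nu=O(1)$, and $\ell=o(n-2m)$. Assume that $\min_\lambda L(K_0,\lambda)\to0$ in probability. Then, for every sufficiently small fixed $\tau$, we have $P(\tilde K=K_0)\to1$, and for every $\eta>0$,*
$$L(\tilde K,\tilde\lambda)\le(1+\eta)\min_\lambda L(K_0,\lambda)+O_p\Big(\frac{\ell}{n-2m}\Big),\tag{3}$$
$$\big|\sigma_z^2\{1-\hat s(\tilde K,\tilde\lambda)\}-L(\tilde K,\tilde\lambda)\big|\le\eta L(\tilde K,\tilde\lambda)+O_p\Big(\frac{\ell}{n-2m}\Big).\tag{4}$$

Only one candidate has to be consistent, and the others may behave arbitrarily. The sample variance of the selected indicator estimates $\sigma_z^2$, so (4) also gives a label-free estimate of the selected error.

## 5 Application to two clusters in families

Consider the model
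$$y_{ij}=z_{ij}\mu+\xi_{ij},\qquad z_{ij}\in\{-1,1\}.\tag{5}$$
The $\xi_{ij}$ are independent $N(0,I_p)$ vectors, independent of pedigrees and labels. The labels have mean zero given the pedigree.

In this model the dimension need not exceed the sample size. Call an algorithm equivariant if it returns a rule $\psi(y)=\operatorname{sign}(w^Ty)$ whose hyperplane follows any orthogonal transformation of the training phenotypes.

**Theorem 4** *In model (5), let $\|\mu\|$ be fixed and let all candidates be equivariant. Suppose that $B=1$ and $\ell=o\{\min(p,n-2m)\}$. If $\psi_{1,\lambda},\psi_{2,\lambda}$ are the two fits at $\lambda$, then*
$$\min_{j=1,2}e(\psi_{j,\hat\lambda})\le\min_\lambda\max_{j=1,2}e(\psi_{j,\lambda})+o_p(1).$$

So $\hat\lambda$ asymptotically minimizes the misclassification rate whenever the two fits have asymptotically equal rates, uniformly in $\lambda$.

We now ask how much the families help. Suppose that pedigrees come from a fixed finite list, each with a fixed law of labels. From here on, $F_i$ is the correlation matrix of those labels, assumed known and nonsingular. It is exactly the kinship matrix if the pedigree is not inbred, the founders have independent labels, and each child copies a randomly chosen parent.

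Let $Y$ be the $N\times p$ matrix of training phenotypes. Over balanced vectors $u\in\{-1,1\}^N$, minimizing the objective based on (1) amounts to maximizing $u^T(2YY^T+\lambda F)u$. We relax this to an eigenvector problem and replace $F$ by $-F^{-1}$:
$$v_\lambda=\text{leading unit eigenvector of }\ \frac{YY^T}{\sqrt{Np}}-\lambda F^{-1},\qquad\psi_\lambda(y)=\operatorname{sign}(v_\lambda^TYy).\tag{6}$$

Labels are *transmitted along trees* if the members of each family are among the vertices of a tree, whose root has a fair sign, and whose edges reverse the sign independently with probabilities in $(0,1/2]$.

A special case is the *exchangeable model*, in which every family consists of the $s\ge2$ leaves of a star with equal edges. Then $F_i=(1-\phi)I+\phi11^T$, and we take $0<\phi<1$. Here $-F_i^{-1}$ is a multiple of $I$ plus a positive multiple of $11^T$. Hence (6) uses exactly the family-index penalty of Fang and Wang (2011), and $\phi$ is absorbed into $\lambda$ and need not be known.

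**Theorem 5** *In this setting, let $m\to\infty$, $p/m\to\infty$, $N\|\mu\|^4/p\to\theta\in(0,\infty)$, and $\operatorname{tr}(F^2)/N\to\gamma$.*

*(a) Let $\theta\gamma>1$. Apply Steps 1–3 to (6), with $B=1$, $\ell=o(n-2m)$, and a grid that becomes dense in $[0,\infty)$. For some $c>0$, with probability tending to one, both fits at $\hat\lambda$ have $e\le1/2-c$.*

*In the remaining parts, let the direction of $\mu$ be uniformly distributed. Say that a two-cluster algorithm fails if $e\to1/2$ in probability.*

*(b) If labels are transmitted along trees and $\theta\gamma<1$, every algorithm fails.*

*(c) If $\theta<1$, every algorithm that receives the subjects in random order, without family information, fails.*

*(d) In the exchangeable model, if $\theta\{1+(s-1)\phi\}^2/s<1$, every algorithm that receives only the family means fails.*

In the exchangeable model, $\gamma=1+(s-1)\phi^2$ exceeds both $1$ and $\{1+(s-1)\phi\}^2/s$. There is thus always a range of $\theta$ where the tuned penalty succeeds, while ignoring families fails and clustering family means, as in Reilly *et al.* (2007), also fails. For $s=4$ and $\phi=1/3$, this range is $3/4<\theta<1$.

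Thresholds of this form, and related spectral methods, appear for other structured spiked models in Aubin *et al.* (2019) and Zhang and Mondelli (2024). Our lower bounds use the second moment method as in Banks *et al.* (2018) and Perry *et al.* (2018). Theorem 5 adds the converse for discrete inherited labels, and shows that stability reaches the threshold without knowing the signal strength.

## 6 Discussion

Under the conditions of Theorem 2, consistency has a direct meaning: stability selects asymptotically as well as a supervised criterion would. The standardization introduced by Fang and Wang (2011) is what turns stability into an explained variance.

The results have limits. They do not cover fixed dimension, such as the four asthma phenotypes analyzed by those authors. They use Gaussian clusters, and by Remark 3 a dominant noise factor can produce stability without any clusters. They concern fits to $m$ families, and a refit to all $n$ families would need assumptions on the algorithm. Finally, Theorem 5(a) holds for general pedigrees, but we prove the matching converse only for transmission along trees.

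## Appendix

Constants $c,C,C_1$ may change from line to line.

**Lemma 1** *Under the conditions of Theorem 1, the following holds with probability at least $1-Ce^{-m}$. For every $k$, every $u$ in the span of the first training set, and every $v$ in the span of the second,*
$$|u^T\Sigma_kv|\le\rho\,(u^T\Sigma_ku)^{1/2}(v^T\Sigma_kv)^{1/2}.$$

*Proof.* Condition on the pedigrees and labels, and fix $k$. Let the rows of $\Xi$ be the centered phenotypes $y_a-\mu_{z_a}$ of the at most $2sm$ subjects in both sets. For a unit vector $\alpha$, $\Xi^T\alpha$ is centered Gaussian with some covariance $S_\alpha$. By Assumption 1, both $S_\alpha$ and $\Sigma_k$ lie between $b^{-1}\Sigma$ and $b\Sigma$.

Let $\Pi$ project orthogonally onto the span of $\Sigma_k^{1/2}\mu_1,\dots,\Sigma_k^{1/2}\mu_{K_0}$, and let $\Pi^\perp=I-\Pi$. For $Q\in\{\Pi,\Pi^\perp\}$, put
$$M_Q=\Xi\Sigma_k^{1/2}Q\Sigma_k^{1/2}\Xi^T.$$
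Then $\alpha^TM_Q\alpha$ is a weighted sum of independent $\chi_1^2$ variables. Each weight is at most $b^2\|\Sigma\|^2$, and their sum is at most $b^2\operatorname{tr}\Sigma^2$. Bernstein's inequality and a $1/4$-net with at most $9^{2sm}$ points give, with probability at least $1-Ce^{-m}$,
$$\|M_Q-EM_Q\|\le C_1\{(m/r)^{1/2}+m/r\}\operatorname{tr}\Sigma^2 .$$
Since $\Pi$ has rank at most $K_0$,
$$\|EM_\Pi\|\le K_0b^2\|\Sigma\|^2,\qquad EM_{\Pi^\perp}\succeq(b^{-2}-K_0b^2/r)\operatorname{tr}(\Sigma^2)\,I.$$
With $C$ in Theorem 1 large enough, it follows that $M_{\Pi^\perp}\succeq c\operatorname{tr}(\Sigma^2)I$. Also, the block of $EM_{\Pi^\perp}$ linking the two training sets is zero.

Write $\tilde u=\Sigma_k^{1/2}u=\Sigma_k^{1/2}\sum_a\alpha_ay_a$, with $\alpha$ supported on the first set, and define $\tilde v$ likewise. We have $\|\Pi^\perp\tilde u\|^2=\alpha^TM_{\Pi^\perp}\alpha$ and
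$$\|\Pi\tilde u\|^2\le2smb\,\|\alpha\|^2\max_l\mu_l^T\Sigma\mu_l+2\alpha^TM_\Pi\alpha.$$
Set $\varepsilon'=C_1(m/r)^{1/2}$ and $\nu'=C_1\nu+\varepsilon'$. The bounds above give
$$\|\Pi\tilde u\|^2\le\nu'\|\Pi^\perp\tilde u\|^2,\qquad|\tilde u^T\Pi^\perp\tilde v|\le\varepsilon'\|\Pi^\perp\tilde u\|\,\|\Pi^\perp\tilde v\|,$$
and the first inequality also holds for $\tilde v$. For unit $\tilde u$,
$$\|\Pi\tilde u\|^2+\varepsilon'\|\Pi^\perp\tilde u\|^2=1-(1-\varepsilon')\|\Pi^\perp\tilde u\|^2\le\frac{\nu'+\varepsilon'}{1+\nu'}\le\rho,$$
provided that $C\ge2C_1$. The same holds for unit $\tilde v$, so the Cauchy–Schwarz inequality gives $|\tilde u^T\tilde v|\le\rho$. A union bound over $k$ finishes the proof. ■

We use two classical inequalities. Let $U,V$ be jointly Gaussian vectors whose canonical correlations are at most $\rho$. For square integrable $f_1,f_2$ and measurable sets $A_1,A_2$,
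$$|\operatorname{Cov}\{f_1(U),f_2(V)\}|\le\rho\{\operatorname{Var}f_1(U)\operatorname{Var}f_2(V)\}^{1/2},\tag{A.1}$$
$$P(U\in A_1,V\in A_2)\le\{P(U\in A_1)P(V\in A_2)\}^{1/(1+\rho)}.\tag{A.2}$$
These are the inequality of Gebelein (1941) and the hypercontractive inequality of Nelson (1973), tensorized over the canonical coordinates.

*Proof of Theorem 1.* With the two fits held fixed, write $J_{\psi_j}=G_j+R_j$, where $G_j=E(J_{\psi_j}\mid z_x,z_y)$. Orthogonality gives
$$Corr=\langle G_1,G_2\rangle+\langle R_1,R_2\rangle,\qquad\|G_j\|^2+\|R_j\|^2\le1.$$

Let $U$ collect the inner products of $x$ and $y$ with the first training set, and let $V$ collect those with the second. By Assumption 2, $J_{\psi_1}$ is a function of $U$ and $J_{\psi_2}$ is a function of $V$. Given $(z_x,z_y)$, the vectors $x,y$ are independent and Gaussian. On the event of Lemma 1, the canonical correlations of $U$ and $V$ are therefore at most $\rho$. Apply (A.1) conditionally, and then the Cauchy–Schwarz inequality. On that event, simultaneously for all algorithms,
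$$|Corr(\psi_1,\psi_2)-\langle G_1,G_2\rangle|\le\rho\|R_1\|\,\|R_2\|.\tag{A.3}$$

Now let $E$ average over the training sets. By definition, $Acc=\|EG_1\|$. The two fits are independent and identically distributed, so
$$Stab-Acc^2=E\langle R_1,R_2\rangle=\|ER_1\|^2\ge0.$$
By (A.3), this is at most $\rho E\|R_1\|^2+Ce^{-m}$. Finally, $E\|R_1\|^2\le1-E\|G_1\|^2\le1-Acc^2$. ■

*Proof of Theorem 2.* Let $P_{kl}=P\{\psi_1(y)=k,\psi_2(y)=l\}$. The probabilities $q_j=EI_{\psi_j}$ and $EI_{\psi_1}I_{\psi_2}$ are quadratic in this table. Because of the floor, $Corr$ is a Lipschitz function of the table.

Up to $O\{1/(n-2m)\}$, $\hat s^c$ is the same function of the empirical table. Given the training sets, each empirical entry is a ratio of averages of bounded independent family counts, with denominator at least one. Hoeffding's inequality yields
$$E\max_\Lambda|\hat s^c-Corr^c|\le C\{\ell/(n-2m)\}^{1/2},\tag{A.4}$$
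where $Corr^c$ refers to the fits in splitting $c$. This bound does not use Assumptions 1 and 2, and it is preserved by averaging over $c$.

Given the data, the $Corr^c$ are independent and bounded. Their common conditional mean is a U-statistic of order $2m$ with expectation $Stab$. The inequalities of Hoeffding (1963) for means and for U-statistics now give
$$\max_\Lambda|\hat s-Stab|=O_p\{(\ell/B)^{1/2}+(\ell m/n)^{1/2}\}.$$
By Theorem 1, $(1-\rho)Risk-Ce^{-m}\le1-Stab\le Risk$ for every candidate. Use the first inequality at $(\hat K,\hat\lambda)$ and the second at the minimizer of $Risk$. ■

*Proof of Theorem 3.* Here $\rho$ is bounded away from one, and constants may also depend on this bound and on the $\pi_k$. We work on the event of Lemma 1 for all $B$ splittings. As in (A.4), the empirical tables converge uniformly over $\Lambda$.

*No overestimation.* For a clustering $\psi$, put $A_{kl}=P\{\psi(y)=l\mid z_y=k\}$. Assign to each $k$ a modal cluster, maximizing $A_{kl}$, and let
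$$\bar e(\psi)=\sum_k\pi_k(1-\max_lA_{kl}).$$
Given $z_x=z_y=k$, the indicator $I_\psi$ has mean $\sum_lA_{kl}^2\in[1/K,\max_lA_{kl}]$. Hence
$$\|R_j\|^2\ge E\operatorname{Var}(I_{\psi_j}\mid z_x,z_y)\ge c\,\bar e(\psi_j).$$
By (A.3), $1-Corr\ge(1-\rho)(\|R_1\|^2+\|R_2\|^2)/2$. Therefore
$$\bar e(\psi_1)+\bar e(\psi_2)\le C\{1-Corr(\psi_1,\psi_2)\}.\tag{A.5}$$

With probability tending to one, every admissible fit has $\bar e\le2C\tau$, and each of its clusters has probability at least $\kappa/2$. A cluster that is modal for no $k$ has probability at most $\bar e$. Choose $\tau<\kappa/(4C)$. Then every cluster is modal for some $k$, so $K\le K_0$. If $K=K_0$, the modal assignment is a bijection, and $d(\psi)\le2\bar e(\psi)$.

*No underestimation.* Let $\lambda^*$ minimize $L(K_0,\lambda)$. Its fits have $d=o_p(1)$. Since
$$d(\psi)\ge\sum_k\pi_k^2\Big(1-\sum_lA_{kl}^2\Big)\ge c\,\bar e(\psi),$$
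they also have $\bar e=o_p(1)$. If two true clusters shared a modal cluster, $d$ would be bounded away from zero. So the cluster probabilities converge to the $\pi_k$, up to order, and $\hat s^c(K_0,\lambda^*)\to1$. Thus $(K_0,\lambda^*)$ is admissible with probability tending to one, and $P(\tilde K=K_0)\to1$.

On this event $\hat s(K_0,\tilde\lambda)\ge\hat s(K_0,\lambda^*)$. Since $B$ is fixed and $\hat s^c\le1$, each $\hat s^c(K_0,\tilde\lambda)$ tends to one. By (A.5), the fits at $\tilde\lambda$ also have $d=o_p(1)$.

*The leading constant.* Fix a splitting and take $\lambda\in\{\lambda^*,\tilde\lambda\}$. Put $d_j=d(\psi_j)$ and $\mathcal E_j=\{I_{\psi_j}\ne I_z\}$. The indicators are binary, so
$$D:=P(I_{\psi_1}\ne I_{\psi_2})=d_1+d_2-2P(\mathcal E_1\cap\mathcal E_2).$$
Applying (A.2) given the labels shows that $P(\mathcal E_1\cap\mathcal E_2)\le C(d_1+d_2)^{2/(1+\rho)}$. The exponent exceeds one by a fixed amount, so $D=\{1+o_p(1)\}(d_1+d_2)$.

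The quantity $D$ is a quadratic form in $(P_{kl})$ with coefficients in $\{0,1\}$. For fixed $\eta\in(0,1)$, Bernstein's inequality gives, uniformly over $\Lambda$,
$$|\hat P_{kl}-P_{kl}|\le\eta P_{kl}+O_p\{\ell/(n-2m)\}.$$
Hence the fraction $\hat D$ of discordant validation pairs satisfies $|\hat D-D|\le C\eta D+O_p\{\ell/(n-2m)\}$.

Let $\hat q_j$ and $\hat\sigma_j^2=\hat q_j(1-\hat q_j)$ be the sample mean and variance of $I_{\psi_j}$. Since $\hat\sigma_j\to\sigma_z$, the floor is inactive with probability tending to one. Expanding the sample variance of $I_{\psi_1}-I_{\psi_2}$ then gives
$$1-\hat s^c=\frac{\hat D-(\hat q_1-\hat q_2)^2-(\hat\sigma_1-\hat\sigma_2)^2}{2\hat\sigma_1\hat\sigma_2}=\{1+o_p(1)\}\frac{\hat D}{2\sigma_z^2},$$
because both differences are $O(\hat D)$. Averaging over splittings and renaming $\eta$ proves (4) at both $\tilde\lambda$ and $\lambda^*$. Comparing their values of $\hat s$ gives (3). ■

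*Proof of Theorem 4.* The population is symmetric about zero. Thus $J_{\psi_j}=\psi_j(x)\psi_j(y)$ and $Corr=\{E\psi_1(y)\psi_2(y)\}^2$.

Write the unit normal of $\psi_j$ as $a_j\mu/\|\mu\|+(1-a_j^2)^{1/2}u_j$, with $a_j\ge0$ and $u_j\perp\mu$. By equivariance, $u_1,u_2$ may be taken independent and uniform on the unit sphere of $\mu^\perp$. Hence $\max_\Lambda|u_1^Tu_2|=O_p\{(\ell/p)^{1/2}\}$.

Let $T=y^T\mu/\|\mu\|$ and $\zeta\sim N(0,1)$, and define
$$h_a(t)=E\operatorname{sign}\{at+(1-a^2)^{1/2}\zeta\},\qquad H(a_1,a_2)=Eh_{a_1}(T)h_{a_2}(T).$$
Applying (A.1) given $T$, and then (A.4), gives $\hat s=H(a_1,a_2)^2+o_p(1)$ uniformly over $\Lambda$.

For $t\ne0$, $\operatorname{sign}(t)h_a(t)$ is nonnegative, continuous, and strictly increasing in $a\in[0,1]$. So $H$ is nonnegative and nondecreasing in each argument, and $a\mapsto H(a,a)^2$ has a uniformly continuous inverse. It follows that
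$$\max_ja_j(\hat\lambda)\ge\max_\lambda\min_ja_j(\lambda)-o_p(1).$$
Finally, $e(\psi_j)=\Phi(-a_j\|\mu\|)$, where $\Phi$ is the standard normal distribution function. ■

*Proof of Theorem 5.* We condition on the pedigrees.

(a) Write $Y=z\mu^T+\Xi$ and $W=(\Xi\Xi^T-pI)/\sqrt{Np}$. The cross terms in $YY^T/\sqrt{Np}$ have norm $O_p\{(N\|\mu\|^2/p)^{1/2}\}=o_p(1)$. So, in operator norm,
$$YY^T/\sqrt{Np}=(p/N)^{1/2}I+W+\sqrt\theta\,zz^T/N+o_p(1).\tag{A.6}$$

The matrix $W$ is orthogonally invariant. Its spectral distribution tends to the semicircle law (Bai and Yin, 1988), and $\|W\|\le2+o_p(1)$ (Davidson and Szarek, 2001). Its ordered eigenvalues are therefore uniformly close to those of a Gaussian orthogonal matrix $W_0$ with off-diagonal variance $1/N$. Giving both the same Haar eigenvectors, we may assume that $\|W-W_0\|=o_p(1)$, with $W_0$ independent of $z$.

Take $\lambda=\theta^{-1/2}$ and $A=-\lambda F^{-1}$. Let $\mathcal H$ be the limiting spectral distribution of $F$, which has finite support in $(0,\infty)$. Put
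$$g(\omega)=\int(\omega+\lambda/t)^{-1}d\mathcal H(t).$$
Since $-g'(0)=\theta\gamma>1$, there is a unique $\omega_0>0$ with $-g'(\omega_0)=1$. The function $\omega+g(\omega)$ has positive derivative for $\omega>\omega_0$. Let $x_0=\omega_0+g(\omega_0)$.

For a standard normal vector $\zeta$, the Sudakov–Fernique inequality gives
$$E\lambda_{\max}(W_0+A)\le E\max_{\|v\|=1}\{v^TAv+2\zeta^Tv/\sqrt N\}\le\omega_0+N^{-1}\operatorname{tr}(\omega_0-A)^{-1}.$$
By Gaussian concentration, $\lambda_{\max}(W_0+A)\le x_0+o_p(1)$.

We use the deformed semicircle law in its subordination form (Pastur, 1972; Biane, 1998). Since $F$ is a function of $A$, it states that, for $\operatorname{Im}x>0$,
$$N^{-1}\operatorname{tr}\{F(x-W_0-A)^{-1}\}\to\int\frac{t}{\omega+\lambda/t}\,d\mathcal H(t)\tag{A.7}$$
in probability, where $\omega$ is the solution of $\omega+g(\omega)=x$ in the upper half-plane. The bound on $\lambda_{\max}$ lets us send $\operatorname{Im}x$ to zero. Thus (A.7) also holds for real $x>x_0$, with $\omega>\omega_0$.

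Because $\sqrt\theta\,t=t/\lambda>(\omega_0+\lambda/t)^{-1}$,
$$\sqrt\theta\int\frac{t}{\omega_0+\lambda/t}\,d\mathcal H(t)>-g'(\omega_0)=1.$$
Fix $x>x_0$ close enough to $x_0$ that $\sqrt\theta$ times the limit in (A.7) exceeds one. With probability tending to one, $M=(x-W_0-A)^{-1}$ is positive definite and bounded.

The families are independent and have bounded size, so $\operatorname{Var}(z^TMz\mid M)\le CN\|M\|^2$. Hence $z^TMz/N=\operatorname{tr}(FM)/N+o_p(1)$. With probability tending to one we have $\sqrt\theta\,z^TMz/N>1$, which implies
$$\lambda_{\max}(W_0+A+\sqrt\theta\,zz^T/N)>x.$$

Choose grid points $\lambda_n\to\lambda$, and let $v=v_{\lambda_n}$. By (A.6) and the two eigenvalue bounds,
$$\sqrt\theta\,(v^Tz)^2/N\ge x-x_0-o_p(1).$$
For $w=Y^Tv$, we have $\|w\|^2=p\{1+o_p(1)\}$ and $w^T\mu=(v^Tz)\|\mu\|^2+O_p(\sqrt N\|\mu\|)$. Therefore
$$e(\psi_{\lambda_n})=\Phi(-|w^T\mu|/\|w\|)=\Phi(-\sqrt\theta\,|v^Tz|/\sqrt N)+o_p(1),$$
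which stays below $1/2$ by a fixed amount for both training sets.

Here $r=p$ and $\nu\to0$, so $\rho\to0$. By (A.3) and (A.4), uniformly over the grid,
$$\hat s(\lambda)=\{1-2e(\psi_{1,\lambda})\}^2\{1-2e(\psi_{2,\lambda})\}^2+o_p(1).$$
The inequality $\hat s(\hat\lambda)\ge\hat s(\lambda_n)$ proves (a).

(b) For any $\psi$ with values $\pm1$,
$$E\{1-2e(\psi)\}^2=E\{\psi(x)\psi(y)z_xz_y\}.$$
Let $\mathcal L_{\mu,z}$ be the likelihood ratio of the training phenotypes and $x,y$, given $\mu$ and all labels, against pure noise. Write $E_0$ for expectation under pure noise, and put $\mathcal L=E_{\mu,z}(z_xz_y\mathcal L_{\mu,z})$. The last display equals $E_0\{\psi(x)\psi(y)\mathcal L\}$, which is at most $(E_0\mathcal L^2)^{1/2}$.

Take an independent copy $(\mu',z')$. Put $t=\mu^T\mu'$ and $S=\sum_az_az_a'$, summing over training subjects. Gaussian integration, followed by averaging over the labels of $x$ and $y$, gives
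$$E_0\mathcal L^2=E(e^{tS}\sinh^2t).\tag{A.8}$$

The products $z_az_a'$ are again transmitted along trees, so they are spins of a ferromagnetic Ising model with no external field. Any sum $S$ of spins in such a model satisfies $Ee^{tS}\le\exp(t^2\operatorname{Var}S/2)$ for every real $t$ (Newman, 1975). Here $\operatorname{Var}S=\operatorname{tr}F^2$.

The variable $t$ is sub-Gaussian with variance proxy $\|\mu\|^4/p$. Hence $Ee^{\beta t^2/2}\le(1-\beta\|\mu\|^4/p)^{-1/2}$ for $0\le\beta<p/\|\mu\|^4$. Also, for $\eta>0$,
$$\sinh^2t\le t^2e^{2t^2}\le(\eta N)^{-1}e^{(2+\eta N)t^2}.$$
Choose $\eta$ with $\theta(\gamma+2\eta)<1$. Then (A.8) is $O(1/N)$, which proves (b).

(c) After a random permutation, the labels are uniformly distributed given their sum $T$. The family sums are independent and nondegenerate, so the Kolmogorov–Rogozin inequality gives $\sup_kP(T=k)\le C/\sqrt N$. For independent fair labels, each possible value with $|k|\le h\sqrt N$ has probability at least $c_h/\sqrt N$. Consequently,
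$$E(1-2e)^2\le P(|T|>h\sqrt N)+C_hE_{\rm ind}(1-2e)^2,$$
where $E_{\rm ind}$ refers to independent labels. The last term tends to zero by (b) with $F=I$. The first term is $O(h^{-2})$, and $h$ is arbitrary.

(d) Let $T_i$ be the sum of the labels in family $i$, with variance $V=s\{1+(s-1)\phi\}$. Multiplied by $\sqrt s$, the family mean is $(T_i/\sqrt s)\mu$ plus standard normal noise.

Repeat (b), inserting into $\mathcal L$ the indicator of $\{\sum_iT_i^2\le(1+\eta)mV\}$, an event whose probability tends to one. Then (A.8) holds with $S=\sum_iT_iT_i'/s$ and with this indicator for both copies. Drop the indicator for the first copy, and apply Newman's inequality to each $T_i$. The factor $\exp(t^2\operatorname{tr}F^2/2)$ is replaced by
$$\exp\{t^2(1+\eta)mV^2/(2s^2)\}.$$
Since $mV^2/s^2=N\{1+(s-1)\phi\}^2/s$, the proof ends as in (b) for small $\eta$. ■

*Proof of Remark 3.* Take independent subjects $y_a=\zeta_a\mu+\xi_a$ with $\zeta_a\sim N(0,1)$. Let $m\to\infty$, $p/m\to\infty$, and $m\|\mu\|^4/p\to\theta>4$. This is a single Gaussian cluster with $\Sigma=I+\mu\mu^T$, so $\nu=0$, $r\sim m/\theta$, and $Acc=0$.

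Use (6) with $\lambda=0$. Expansion (A.6) holds with $\zeta$ in place of $z$, and $\zeta^TW\zeta/m=o_p(1)$. Comparing Rayleigh quotients at $v_0$ and $\zeta/\|\zeta\|$ gives
$$(v_0^T\zeta)^2/m\ge1-2/\sqrt\theta-o_p(1).$$
As in part (a), $|w^T\mu|/\|w\|$ is then bounded away from zero in probability. So is the absolute correlation between $\psi(y)$ and $\operatorname{sign}\zeta_y$. Therefore
$$Stab=\|EJ_\psi\|^2\ge\{E\langle J_\psi,\operatorname{sign}(\zeta_x\zeta_y)\rangle\}^2\ge c.\qquad■$$

## References

[1] Aubin, B., Loureiro, B., Maillard, A., Krzakala, F., and Zdeborová, L. (2019). The spiked matrix model with generative priors, *Advances in Neural Information Processing Systems* **32**.

[2] Bai, Z. D. and Yin, Y. Q. (1988). Convergence to the semicircle law, *Annals of Probability* **16**: 863-875.

[3] Banks, J., Moore, C., Vershynin, R., Verzelen, N., and Xu, J. (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization, *IEEE Transactions on Information Theory* **64**: 4872-4894.

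[4] Ben-David, S., von Luxburg, U., and Pál, D. (2006). A sober look at clustering stability, *Conference on Learning Theory*.

[5] Biane, P. (1998). Processes with free increments, *Mathematische Zeitschrift* **227**: 143-174.

[6] Bubeck, S., Meilă, M., and von Luxburg, U. (2012). How the initialization affects the stability of the k-means algorithm, *ESAIM: Probability and Statistics* **16**: 436-452.

[7] Craven, P. and Wahba, G. (1979). Smoothing noisy data with spline functions, *Numerische Mathematik* **31**: 377-403.

[8] Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces, *Handbook of the Geometry of Banach Spaces* **1**: 317-366.

[9] Fang, Y. and Wang, J. (2011). Penalized cluster analysis with applications to family data, *Computational Statistics and Data Analysis* **55**: 2128-2136.

[10] Gebelein, H. (1941). Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung, *Zeitschrift für Angewandte Mathematik und Mechanik* **21**: 364-379.

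[11] Hall, P., Marron, J. S., and Neeman, A. (2005). Geometric representation of high dimension, low sample size data, *Journal of the Royal Statistical Society, Series B* **67**: 427-444.

[12] Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables, *Journal of the American Statistical Association* **58**: 13-30.

[13] Hui, S. L. and Walter, S. D. (1980). Estimating the error rates of diagnostic tests, *Biometrics* **36**: 167-171.

[14] Jiang, Y., Nagarajan, V., Baek, C., and Kolter, J. Z. (2022). Assessing generalization of SGD via disagreement, *International Conference on Learning Representations*.

[15] Lange, T., Roth, V., Braun, M., and Buhmann, J. (2004). Stability-based validation of clustering solutions, *Neural Computation* **16**: 1299-1323.

[16] Li, K. C. (1986). Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing, *Annals of Statistics* **14**: 1101-1112.

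[17] Ndaoud, M. (2022). Sharp optimal recovery in the two component Gaussian mixture model, *Annals of Statistics* **50**: 2096-2126.

[18] Nelson, E. (1973). The free Markoff field, *Journal of Functional Analysis* **12**: 211-227.

[19] Newman, C. M. (1975). Inequalities for Ising models and field theories which obey the Lee–Yang theorem, *Communications in Mathematical Physics* **41**: 1-9.

[20] Pastur, L. A. (1972). On the spectrum of random matrices, *Theoretical and Mathematical Physics* **10**: 67-74.

[21] Perry, A., Wein, A. S., Bandeira, A. S., and Moitra, A. (2018). Optimality and sub-optimality of PCA I: spiked random matrix models, *Annals of Statistics* **46**: 2416-2451.

[22] Reilly, C., Miller, M. B., Liu, Y., Oetting, W. S., King, R., and Blumenthal, M. (2007). Linkage analysis of a cluster-based quantitative phenotype constructed from pulmonary function test data in 27 multigenerational families with multiple asthmatic members, *Human Heredity* **64**: 136-145.

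[23] Shamir, O. and Tishby, N. (2010). Stability and model selection in k-means clustering, *Machine Learning* **80**: 213-243.

[24] Spearman, C. (1904). The proof and measurement of association between two things, *American Journal of Psychology* **15**: 72-101.

[25] Tibshirani, R. and Walther, G. (2005). Cluster validation by prediction strength, *Journal of Computational and Graphical Statistics* **14**: 511-528.

[26] von Luxburg, U. (2010). Clustering stability: an overview, *Foundations and Trends in Machine Learning* **2**: 235-274.

[27] Wang, J. (2010). Consistent selection of the number of clusters via crossvalidation, *Biometrika* **97**: 893-904.

[28] Wycik, K. R., Tang, T. M., Zikry, T. M., and Allen, G. I. (2026). Cluster analysis with resampling for validation and exploration (CARVE), arXiv:2606.00327.

[29] Zhang, Y. and Mondelli, M. (2024). Matrix denoising with doubly heteroscedastic noise: fundamental limits and optimal spectral methods, *Advances in Neural Information Processing Systems* **37**.
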